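# Scissors Congruence in Causal Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal geometry holds that a continuous causal model is most informative when its intervention and effect spaces are congruent. We determine which notion of congruence the exact effective information detects, and what its failure costs. The two spaces are bounded Euclidean domains of the same dimension $d\ge2$, with boundaries of finite Minkowski area. The errors are Gaussian and of small order $\epsilon$, and the mechanism linking the spaces is arbitrary. We prove that the best mechanism comes within $O(\epsilon)$ of a perfect match exactly when, after scaling to equal volume, one domain can be cut into countably many pieces of finite total perimeter and reassembled into the other. Any two polytopes pass this test. Piecewise smooth domains that differ in an explicit boundary invariant, such as a square and a disk, lose information of exact order $\epsilon\log\log(1/\epsilon)$. This rests on a new geometric law: squaring the circle up to leftover area $t$ takes cuts of total length of exact order $\log\log(1/t)$.

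## 1. Introduction

Anyone who controls a system deals with two spaces: the settings that can be chosen and the outcomes that can be produced. These rarely have the same shape. Independent dials form a box, whereas the outcomes of a nonlinear model usually fill a region with curved edges [1]. The quality of control then depends on how well one shape can be wired to the other.

A standard measure of this quality is effective information ($EI$), the mutual information between a uniformly random intervention and its effect [2,3]. Chvykov and Hoel [4] extended it to continuous systems. For a smooth mechanism and small errors, they expressed $EI$ through two Fisher metrics and concluded that it rewards geometric congruence between interventions and effects. In one dimension they also solved the design problem in that limit: the best dimmer switch is linear.

One dimension is special, since all intervals have the same shape. In higher dimensions a perfect match is usually unavailable, and any fixed smooth mechanism then gives up a fixed amount of information. The best mechanism, however, may depend on the noise and need not be smooth, so the small-error formula does not describe it. This leaves open what a mismatch of shapes really costs.

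Here we answer that question for flat spaces of equal dimension with small Gaussian errors. We show that it is optimal, up to constants, to cut the intervention space into pieces and move them rigidly. Each unit of cut area costs information of the order of the error, and no other mechanism, however irregular, avoids this cost (Theorem 1). The congruence that $EI$ detects is therefore *scissors congruence*. We then find how much cutting is needed (Theorem 2). Polytopes need only a bounded amount, while unmatched curved boundaries need an amount that grows as an iterated logarithm.

Several lines of work are close to ours. Choosing a response curve to maximize information goes back at least to Laughlin [5], and optimal maps between two noisy links are studied as memoryless relays [6]. Mattingly et al. [7] optimize the distribution of inputs for a fixed mechanism, whereas we do the reverse. Liu, Yuan and Zhang [8] optimize linear coarse-grainings of linear dynamics using a small-error expression for $EI$. On the geometric side, Dubins, Hirsch and Karush [9] proved that a disk and a square are not scissors congruent. We know of no earlier determination of how the length of cuts must diverge as an approximate dissection is refined.

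Section 2 sets up the design problem and illustrates it on a dimmer with two dials. Section 3 states the results and relates them to circle squaring. Section 4 applies them to the bacterial model of [4]. Complete proofs are in Appendices A and B.

## 2. Effective Information of an Optimal Mechanism

Fix $d\ge2$. A *domain* is a nonempty bounded open set $\Omega\subset\mathbb R^d$ such that the $t$-neighborhood of $\partial\Omega$ has volume $O(t)$ as $t\to0$. We are given a domain $\mathcal X$ of interventions and a domain $\mathcal Y$ of attainable effects. We choose units in each so that $|\mathcal X|=|\mathcal Y|=1$.

A *mechanism* is any Borel map $f:\mathbb R^d\to\overline{\mathcal Y}$. As in the dimmer of [4], the intended setting $X$, the actual setting $\theta$ and the observed effect $Y$ are

$$X\sim\mathrm{Unif}(\mathcal X),\qquad \theta=X+\delta Z,\qquad Y=f(\theta)+\epsilon Z',\tag{1}$$

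where $Z,Z'$ are independent standard Gaussian vectors. The effective information is $EI(f)=I(X;Y)$, in nats. We let $\epsilon\to0$ with the ratio $\rho=\delta/\epsilon>0$ fixed. Randomized mechanisms offer no advantage, since revealing their random seed can only increase the information.

If $f$ is a smooth embedding of $\mathcal X$ whose derivative has singular values $s_1,\dots,s_d$, the geometric effective information of [4] reads

$$EI_g(f)=-\frac12\int_{\mathcal X}\sum_{j=1}^d\log\left[2\pi e\left(\delta^2+\epsilon^2/s_j^2\right)\right]dx .$$

Each logarithm is convex and decreasing in $\log s_j$, and $\int\prod_j s_j\le1$. Jensen's inequality therefore bounds $EI_g$ by

$$EI^*=-\frac d2\log\left[2\pi e(\delta^2+\epsilon^2)\right],\tag{2}$$

with equality only for local isometries. We take $EI^*$ as the value of a perfect match and study the exact loss

$$\Delta(\epsilon)=EI^*-\sup_f EI(f).\tag{3}$$

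Throughout, $c$ and $C$ are positive constants that may depend on $d$, $\rho$ and the domains. We write $\asymp$ for equality up to such constants.

### 2.1. Toy Example: A Color Dimmer

Suppose two sliders control a lamp whose colors form a disk. Stretching the square of settings smoothly over the disk costs a fixed number of nats.

Alternatively, we can fill the disk with ever smaller squares, down to size $\epsilon$, and wire each rigidly to a square of settings. Information is now lost only when noise carries a setting across a cut. Every dyadic scale contributes cuts of total length of order one, which suggests a loss of order $\epsilon\log(1/\epsilon)$.

Chords do better than squares. A chord of length $s$ leaves a sliver of thickness $s^2$. Chopping all such slivers into bits of size $s^2$ takes cuts of bounded total length, and each bit is a polygon plus a new sliver of thickness $s^4$. The scale is squared in every round, so about $\log\log(1/\epsilon)$ rounds suffice. The results below make this sketch rigorous and show that its order cannot be improved.

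## 3. The Geometry of Cuts

### 3.1. Construction

A *dissection with waste $t$* is a countable family of disjoint Borel sets $P_i\subset\mathcal X$ and isometries $g_i$ such that the sets $g_iP_i$ are disjoint subsets of $\mathcal Y$ and $\sum_i|P_i|\ge1-t$. Its *cost* is $\sum_i\mathrm{Per}(P_i)$, where $\mathrm{Per}$ is De Giorgi's perimeter [10]. Let $S(t)$ be the infimum of the cost.

**Theorem 1.** *Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be any domains of unit volume, and put $\alpha=1/(32(d+2))$. For all small $\epsilon$,*

$$c\,\epsilon\,S(\epsilon^\alpha)-C\epsilon\ \le\ \Delta(\epsilon)\ \le\ C\epsilon\,\bigl(1+S(\epsilon)\bigr).\tag{4}$$

*If $S(0)<\infty$, then $|\Delta(\epsilon)|=O(\epsilon)$. Otherwise $\Delta(\epsilon)/\epsilon\to\infty$.*

To evaluate $S$ we need some regularity. We call a domain $\Omega$ *piecewise smooth* if it has the following properties for some $K,\zeta>0$ and all dyadic $s'\le s\le1$.

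- **(P1)** Outside a closed set of zero $(d-1)$-dimensional measure, $\partial\Omega$ is a $C^\infty$ hypersurface with $\Omega$ on one side.
- **(P2)** A dyadic cube of side $s$ contains at most $K(s/s')^{d-1}$ dyadic cubes of side $s'$ that meet $\partial\Omega$.
- **(P3)** In all but $Ks^{1-d+\zeta}$ dyadic cubes of side $s$, the set $\Omega$ lies between two nested half-spaces whose boundaries are at most $Ks^2$ apart.

This class contains smooth domains and polytopes. It also contains planar domains bounded by finitely many regular analytic arcs. Cusps are allowed, because distinct analytic arcs have finite order of contact.

Let $e$ be the last coordinate vector, and let $O$ be a Haar-distributed orthogonal matrix. Suppose $Oe$ points into $\Omega$ at a smooth boundary point $p$. Near $p$ the boundary is then a graph $\{p+O(u,\gamma(u))\}$ with $\gamma(0)=0$. Let $J(p,O)$ be the sequence of all derivatives of $\gamma$ at $0$. Let $\mu_\Omega$ be the image under $J$ of the finite measure $\langle\nu(p),Oe\rangle_+\,d\mathcal H^{d-1}(p)\,dO$, where $\nu$ is the inward normal. The *boundary charge* of $\Omega$ is the signed measure

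$$\beta_\Omega(A)=\mu_\Omega(A)-\mu_\Omega(-A).\tag{5}$$

It counts each local shape of the boundary, minus the complementary shape that would fit against it.

**Theorem 2.** *For domains $\mathcal X,\mathcal Y\subset\mathbb R^d$ of unit volume and small $t>0$:*

1. *Always, $S(t)\le C\log(1/t)$.*
2. *If both are polytopes, then $S(0)<\infty$.*
3. *If both are piecewise smooth, then $S(t)\le C\log\log(1/t)$.*
4. *If both are piecewise smooth and $\beta_{\mathcal X}\ne\beta_{\mathcal Y}$, then $S(t)\ge c\log\log(1/t)$.*

Replacing $\epsilon$ by $\epsilon^\alpha$ changes an iterated logarithm by only a constant. The two theorems therefore combine into our main result.

**Theorem 3.** *If $\mathcal X$ and $\mathcal Y$ are piecewise smooth domains of unit volume with different boundary charges, then as $\epsilon\to0$,*

$$\boxed{\ \Delta(\epsilon)\asymp\epsilon\log\log(1/\epsilon).\ }\tag{6}$$

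*Suppose each domain is either a polytope or is bounded by a connected real-analytic hypersurface. Then $|\Delta(\epsilon)|=O(\epsilon)$ if both are polytopes or if they are congruent, and (6) holds in every other case.*

### 3.2. Relation to Circle Squaring

Tarski asked whether a disk can be divided into finitely many sets that reassemble into a square. Laczkovich showed that it can [11]. The pieces can be taken measurable [12], Borel [13], and with boundaries of dimension less than two [14]. Pieces bounded by Jordan curves do not suffice [9]. For polygons, it is known that a regular $n$-gon needs order $n$ pieces [15].

Theorem 2 measures the obstruction by length. For a disk and a square it gives $S(t)\asymp\log\log(1/t)$, with no restriction on the number or shape of the pieces. The same holds for a ball and a cube in every dimension. By contrast, Dehn's obstruction [16] lives on edges, and part 2 shows that it can be removed at finite cost.

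Our charge refines the count of convex minus concave arcs in [9]. The new step is a version of it that is measured at a chosen scale and is nearly conserved unless cuts are spent near that scale. Summing such defects over scales follows the pattern of quantitative differentiation [17].

Theorem 1 is related to piecewise rigidity in fracture mechanics [18,19], with the stability of the entropy power inequality in the role of elastic energy. Its proof uses path lifting in the manner of John [20].

## 4. Two-Dimensional Example

In the bacterial model of [4], two antibiotics set the death rates of two species, and only the total population is observed. Take two equally spaced observation times. Let $u_1,u_2\in[c_0,1]$ be the fractions of each species that survive one time step. The effect is

$$(y_1,y_2)=(u_1+u_2,\ u_1^2+u_2^2).$$

The attainable effects form a planar region with two cusps. It is bounded below by an arc of $y_2=y_1^2/2$, and above by arcs of $y_2=c_0^2+(y_1-c_0)^2$ and $y_2=1+(y_1-1)^2$.

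The lower parabola is not congruent to the upper ones, so no part of it fits against them. It cannot fit against itself either, since the region always lies on its convex side. The charge is thus nonzero, whereas the square of interventions has charge zero.

Now allow any rule at all for converting the two noisy settings into death rates. By Theorem 3, the best rule falls short of $EI^*$ by an amount of order $\epsilon\log\log(1/\epsilon)$. It does so by operating in many separate sectors, each wired as a rigid copy of a patch of effects.

## 5. Discussion

These results confirm the congruence principle of [4] for flat spaces and make its meaning exact. To leading order, only the volumes matter. Shape enters through the area of the cuts that a mechanism needs, so that all polytopes are equivalent while analytic shapes are told apart.

The proof also shows that a hierarchy of scales is forced. When the charges differ, a nearly optimal dissection must spend a fixed amount of area in each range of scales of the form $[b^C,b]$ examined in Appendix A.2. A fixed pair of smooth shapes thus calls for more and more levels of structure as the noise decreases.

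We have not determined the constant in (6), nor shown that equal charges always imply $S(0)<\infty$. Curved effect manifolds and spaces of unequal dimension are also outside the scope of our theorems.

## Appendix A. Deriving the Cost of Cuts

For a Borel set $P$, define

$$F_P(v)=|\{x\in P:\ x+v\notin P\}|,\qquad \pi_P(s)=\frac1s\,\mathbb E\,F_P(sOe).$$

We use the standard facts that $F_P(v)\le|v|\,\mathrm{Per}(P)$ and that $\pi_P(s)\to c_d\,\mathrm{Per}(P)$ as $s\to0$ [21]. A point leaves $A\cap B$ only by leaving $A$ or $B$. Hence, for two families $(A_i)$ and $(B_j)$, each consisting of disjoint sets,

$$\sum_{i,j}\mathrm{Per}(A_i\cap B_j)\le\sum_i\mathrm{Per}(A_i)+\sum_j\mathrm{Per}(B_j).\tag{A1}$$

So costs at most add when dissections are composed.

### A.1. Upper Bounds

To *cube* a set means to dissect it and reassemble the pieces into separate cubes whose sides are powers of two. Such cubes, if their total volume is at most one, can be packed into the unit cube as dyadic subcubes by placing them in decreasing order of size. By (A1), it suffices to cube $\mathcal X$ and $\mathcal Y$ separately with waste $t/2$.

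A domain has $O(s^{1-d})$ maximal dyadic subcubes of each side $s$. Keeping those with $s\ge ct$ proves part 1 of Theorem 2.

A *cut cube* is the intersection of a dyadic cube with a half-space.

**Lemma A1.** *A cut cube of side $s$ can be cubed with no waste at cost $C_ds^{d-1}$.*

*Proof.* By scaling and symmetry, the set is $\{x\in[0,1]^d:x_d\le\ell(x')\}$, where $\ell$ is affine and $|\partial_i\ell|\le1$. Divide the base into cells of side $1/M$, with $M$ a power of two.

On at most $2dM^{d-2}$ cells, $\ell$ or $\ell-1$ takes both signs. The column over such a cell consists of whole cubes and at most $d$ cut cubes, all of side $1/M$.

Every other column is empty, full, or the region under the graph of $\ell\ge0$. In the last case let $x_0'$ be the center of the cell. Reflect the part above height $\ell(x_0')$ through the point $(x_0',\ell(x_0'))$. This turns the column into a box. Stack all the boxes and slice the stack into cubes of side $1/M$, which leaves one more cut cube.

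At a cost depending only on $M$ and $d$, we are left with at most $2d^2M^{d-2}+1$ cut cubes. Choose $M$ so that $(2d^2M^{d-2}+1)M^{1-d}\le\frac12$, and iterate. The costs of the rounds decrease geometrically, and the remaining volume tends to zero. ∎

For a polytope, take the maximal dyadic cubes of side at most one that meet the polytope and at most one facet hyperplane. There are $O(s^{2-d})$ of side $s$. By Lemma A1 the total cost is at most $C\sum_s s^{2-d}s^{d-1}<\infty$. This proves part 2.

For part 3, put $s_0=\frac12$ and $s_{k+1}=s_k^2$. At the start of round $k$, what remains of $\Omega$ is its intersection with some dyadic cubes $Q$ of side $s=s_k$ that meet $\partial\Omega$. There are $O(s^{1-d})$ of them.

Suppose (P3) holds in $Q$, so that $H^-\cap Q\subset\Omega\cap Q\subset H^+$. Let $H$ be $H^-$ moved inward by $2\sqrt d\,s^2$, and cube $Q\cap H$ by Lemma A1. The rest of $\Omega\cap Q$ lies in a slab of width $Cs^2$, so it meets $O(s^{1-d})$ subcubes $Q'$ of side $s^2$.

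- If $Q'$ meets $H$, then $Q'\subset\Omega$. What remains there is the cut cube $Q'\setminus H$, which we cube.
- Otherwise what remains is $\Omega\cap Q'$. This is empty, a whole cube, or is passed to the next round.

The cost for $Q$ is $O(s^{d-1})$.

If (P3) fails in $Q$, remove the maximal dyadic cubes of side at least $s^2$ contained in $\Omega\cap Q$, and pass on the rest. By (P2) this costs $O(s^{d-1}\log(1/s))$.

Each round thus costs at most $C+Cs^\zeta\log(1/s)\le C$. After $k$ rounds the waste is $O(2^{-2^k})$, which proves part 3.

### A.2. Lower Bound

Suppose $\beta_{\mathcal X}\ne\beta_{\mathcal Y}$. A finite signed measure on a space of sequences is determined by its finite-dimensional marginals. So there are $k\ge1$ and a continuous odd function $\Psi$ of the derivatives of order at most $k$, with $|\Psi|\le1$, such that

$$\kappa:=\left|\int\Psi\,d\mu_{\mathcal X}-\int\Psi\,d\mu_{\mathcal Y}\right|>0 .$$

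For a small power of two $b$, set

$$r=b^2,\qquad a=r^{k+1},\qquad N=b/a,\qquad v=aOe,\qquad W=\{0,\dots,k\}^{d-1}\times\{0\}.$$

An *exit* of $P$ is a point $x$ with $x-jv\in P$ for $0\le j<N$ and $x+jv\notin P$ for $1\le j\le N$. Two exits of $P$ on one chain $x+\mathbb Zv$ are at least $2N$ steps apart.

A *pattern* of $P$ is a pair $(x,m)$, with $m\in\mathbb Z^W$, $m_0=0$ and $|m_u|\le N/4$, such that all the points

$$x_u=x+rOu+m_uv\qquad(u\in W)$$

are exits of $P$. For a given $O$, the base point $x$ determines $m$. We measure sets of patterns by the volume of their base points.

Regard $am_u$ as the value of a function at $ru$. Let $\psi(m)$ be $\Psi$ evaluated at the forward difference quotients of this function at $0$. Then $\psi$ is odd. Define

$$\Phi_b(P)=\frac1a\,\mathbb E\sum_m\psi(m)\,\bigl|\{x:(x,m)\text{ is a pattern of }P\}\bigr| .$$

This quantity is invariant under isometries, and $|\Phi_b(P)|\le|P|/a$.

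**Lemma A2.** *If $\Omega$ is piecewise smooth, then $\Phi_b(\Omega^c)\to\int\Psi\,d\mu_\Omega$ as $b\to0$.*

*Proof.* Fix $O$. By (P1) and the area formula, almost every line in direction $Oe$ meets $\partial\Omega$ in finitely many points, all smooth and transversal. Summing over the points where a line enters $\Omega$, and then integrating over lines, gives the measure $\langle\nu,Oe\rangle_+\,d\mathcal H^{d-1}$.

Fix such a line. For small $b$, the exits of $\Omega^c$ on it form one interval of length $a$ before each entry point $p$. Since $r\ll b$, each exit is the base of a pattern, and $am_u=\gamma(ru)+O(a)$. Since $a/r^k\to0$, we have $\psi(m)\to\Psi(J(p,O))$.

For every $b$, the exits on the line have total length at most $a$ times the number of entry points. Dominated convergence finishes the proof. ∎

**Lemma A3.** *Let $(P_i)$ be a countable partition of $\mathbb R^d$ for which $F=\sum_iF_{P_i}$ is locally bounded, and put $\pi=\sum_i\pi_{P_i}$. Then*

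$$\Bigl|\sum_i\Phi_b(P_i)\Bigr|\le3|W|\,\bigl[\pi(a)-\pi(4b)\bigr]+\frac4b\sum_{u\in W}\mathbb E\,F(rOu).$$

*Proof.* Call $x$ a *change* if $x$ and $x+v$ lie in different pieces. Call a change *isolated* if there is no other change within $N$ steps on its chain. Call a pattern *clean* if all its points $x_u$ are isolated changes and all the points $x_u+v$ lie in one piece.

A clean pattern can be viewed from the other side. The map

$$(O,x,m)\mapsto\bigl(O\,\mathrm{diag}(1,\dots,1,-1),\ x+v,\ -m\bigr)$$

is a measure-preserving involution on clean patterns, and it reverses the sign of $\psi$. Clean patterns therefore contribute zero. We now bound the measure of the others.

Fix $O$, and let $n(x)$ count the changes among $x,x+v,\dots,x+(4N-1)v$. Then $\int n=4NF(v)$ and $|\{n\ge1\}|\ge F(4Nv)$. A non-isolated change lies together with another change in at least $3N$ of these windows. Hence

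$$3N\,|\{\text{non-isolated changes}\}|\le\int_{n\ge2}n\le2\int(n-1)_+\le2\bigl[4NF(v)-F(4Nv)\bigr].$$

So the mean volume of the non-isolated changes is at most $3a[\pi(a)-\pi(4b)]$.

For each $u$, the map $x\mapsto x_u$ on base points is a piecewise translation. It is injective, because $x_u$ determines the piece and exits of one piece are $2N$ steps apart. Patterns that contain a non-isolated change thus contribute at most the first term of the bound.

In each remaining unclean pattern, all the $x_u$ are isolated, but $x+v$ and $x_u+v$ lie in different pieces for some $u$. Then $x+jv$ and $x+jv+rOu$ lie in different pieces for every $N/4<j\le N/2$. The translates of the set of isolated changes by these vectors $jv$ are disjoint. For this $u$, such patterns therefore have measure at most $4F(rOu)/N$. Dividing by $a$ gives the second term. ∎

*Proof of part 4 of Theorem 2.* Take a dissection with waste $t$ and cost $L$. We may assume $L\le\sqrt{\log(1/t)}$. It gives two partitions of $\mathbb R^d$. One consists of $\mathcal X^c$, the $P_i$, and a remainder of volume at most $t$. The other consists of $\mathcal Y^c$, the $g_iP_i$, and a remainder of the same volume. For both,

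$$F(v)\le(L+C)|v|+t .$$

Let $\Pi$ be the sum of their two functions $\pi$.

Let $b_0$ be a power of two comparable to $1/\log(1/t)$, and put $a_j=b_j^{2k+2}$ and $b_{j+1}=a_j/4$. There are at least $c\log\log(1/t)$ indices $j$ with $a_j\ge\sqrt t$.

For each of them, apply Lemma A3 to both partitions and subtract. The terms of the pieces cancel by invariance. The remainders contribute at most $2\sqrt t$. The last term of the lemma is $O((L+1)b_0+\sqrt t)=o(1)$. By Lemma A2, for small $t$,

$$\Pi(a_j)-\Pi(4b_j)\ge\frac{\kappa}{6|W|}\qquad\text{for every such }j.$$

Since $4b_{j+1}=a_j$, the left sides telescope to at most $2L+C$. Hence $L\ge c\log\log(1/t)$. ∎

### A.3. Charges of Polytopes and Analytic Domains

The first assertion of Theorem 3 follows from Theorems 1 and 2. So does the bound $O(\epsilon)$ for two polytopes or two congruent domains. It remains to show that the charges differ in the other cases.

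For a polytope, $\gamma$ is linear. Replacing $O$ by $O\,\mathrm{diag}(-1,\dots,-1,1)$ reverses its sign, so the charge vanishes.

Now let $\Omega$ and $\Omega'$ be bounded by connected analytic hypersurfaces. Suppose a sequence $J$ occurs for $\Omega$, and $J$ or $-J$ occurs for $\Omega'$. Then an isometry carries an open part of $\partial\Omega$ into $\partial\Omega'$. By analytic continuation it carries one whole boundary onto the other, and hence $\Omega$ onto $\Omega'$. The case $-J$ would exchange inside and outside, so it cannot occur.

Taking $\Omega'=\Omega$ shows that $\mu_\Omega$ is the positive part of $\beta_\Omega$, so $\beta_\Omega\ne0$. If $\beta_\Omega=\beta_{\Omega'}$, the two domains then share a sequence $J$ and are congruent. ∎

## Appendix B. Deriving the Information Loss

We now prove Theorem 1. Magnify both spaces by $1/\epsilon$. The errors become $\rho$ and $1$, both volumes become $V=\epsilon^{-d}$, perimeters are multiplied by $\epsilon V$, and

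$$EI^*=\log V-\tfrac d2\log\left[2\pi e(1+\rho^2)\right].$$

For either domain and any fixed $c>0$, the assumption on the boundary gives

$$\int e^{-c\,\mathrm{dist}(x,\partial\Omega)}\,dx\le C\epsilon V.\tag{B1}$$

Let $\varphi$ be the standard Gaussian density, and let $h$ denote differential entropy. The densities of $\theta$ and $Y$ are $w/V$ and $q/V$, where

$$w(\theta)=\mathbb P(\theta+\rho Z\in\mathcal X),\qquad p_y(\theta)=w(\theta)\,\varphi(y-f(\theta)),\qquad q(y)=\int p_y(\theta)\,d\theta .$$

The function $\min(w,1-w)$ has Gaussian decay in the distance to $\partial\mathcal X$. A *cell* is a unit cube centered at a point of $\mathbb Z^d$.

### B.1. From a Dissection to a Mechanism

Put $\Lambda=1+S(\epsilon)$. Take pieces $P_i$ of total perimeter at most $\Lambda\epsilon V$ that leave volume at most $\epsilon V$ uncovered. A cell has *type $i$* if $P_i$ fills more than half of it. Let $G$ be the set of points that lie in $P_i$ and in a cell of type $i$, for some $i$.

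A point of $P_i\setminus G$ has at least half of its cell outside $P_i$. Integrating $F_{P_i}(v)\le|v|\mathrm{Per}(P_i)$ over $v\in[-1,1]^d$ therefore gives $|\mathcal X\setminus G|\le C\Lambda\epsilon V$. This also bounds the number of untyped cells that meet $\mathcal X$.

If one cell has type $i$ and another does not, at least a quarter of the pairs of points from the two cells leave $P_i$. Let $N(k)$ count the cells that meet $\mathcal X$ and do not share a type with their translate by $k\in\mathbb Z^d$. The same integration gives

$$N(k)\le C(1+|k|)\Lambda\epsilon V.\tag{B2}$$

Give every cell an anchor in $\mathcal Y$, as follows.

- A cell of type $i$ gets the image under $g_i$ of one of its points in $P_i$.
- Untyped cells that meet $\mathcal X$ get lattice points of $\mathcal Y$, each used at most $C$ times.
- Any other cell gets the anchor of a nearest cell that meets $\mathcal X$.

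Set $f=g_i$ on $G\cap P_i$. Elsewhere, let $f$ equal the anchor of the cell.

Only boundedly many cells meeting $\mathcal X$ have their anchor in a given unit ball. For typed cells this is because their parts in $G$ have disjoint images of volume at least $\frac12$. The exterior cells attached to any one cell carry bounded $w$-mass. Hence $q\le C$.

Write $q=q_0+q_1$ according to whether $\theta\in G$. Then $q_0\le1$, since $f$ is injective and volume preserving on $G$. Also $\int q_1=\int_{G^c}w\le C\Lambda\epsilon V$. Thus

$$h(Y)=\log V-\mathbb E\log q(Y)\ge\log V-\mathbb E\,q_1(Y)\ge\log V-C\Lambda\epsilon.$$

Given $X=x$, let $M=0$ if the cells of $x$ and $\theta$ share a type $i$, and put $c_0=g_ix$. Otherwise let $M$ be the cell of $\theta$, with anchor $c_M$. Comparing the law of $Y$ given $(X,M)$ with a Gaussian centered at $c_M$ gives

$$h(Y|X)\le H(M|X)+\tfrac d2\log\left[2\pi(1+\rho^2)\right]+\frac{d+\mathbb E|f(\theta)-c_M|^2}{2(1+\rho^2)}.$$

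If $M=0$, then $|f(\theta)-c_M|\le|\theta-x|+\sqrt d\,\mathbf 1_{\theta\notin G}$. Otherwise this distance is at most $\sqrt d$. By (B1), (B2) and the bound on $|\mathcal X\setminus G|$, we get $\mathbb E|f(\theta)-c_M|^2\le d\rho^2+C\Lambda\epsilon$.

Next, $H(M|X=x)\le\sum_{j\ne0}\omega_j\log(e/\omega_j)$, where $\omega_j=\mathbb P(M=j\,|\,X=x)$. A cell at offset $k$ has probability at most $Ce^{-c|k|^2}$, so (B2) gives $H(M|X)\le C\Lambda\epsilon$.

Together these bounds give $EI(f)\ge EI^*-C\Lambda\epsilon$, which is the upper bound in (4).

### B.2. Efficient Mechanisms Have Gaussian Posteriors

For a density $\mu$, let $\eta(\mu)=h(\mu)-\frac d2\log(2\pi e)$, and let $\mathcal J(\mu)$ be its Fisher information. The stability theorem for the logarithmic Sobolev inequality [22, Corollary 1.2], rescaled to the standard Gaussian, states that

$$\tfrac12\bigl(\mathcal J(\mu)-d\bigr)+\eta(\mu)\ \ge\ c\inf_{b\in\mathbb R^d,\ s\in\mathbb R}\bigl\|\sqrt\mu-s\sqrt{\varphi(\cdot-b)}\bigr\|_2^2 .\tag{B3}$$

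For fixed $b$, the infimum over $s$ is $1-\bigl(\int\sqrt{\mu\,\varphi(\cdot-b)}\bigr)^2$, which is at least $\frac14\|\mu-\varphi(\cdot-b)\|_1^2$.

Put $\lambda=1/(1+\rho^2)$. For $\xi\sim\mu$, the deficit in the entropy power inequality is

$$D(\mu)=\eta\bigl(\text{law of }\sqrt\lambda\,(\xi+\rho Z)\bigr)-\lambda\,\eta(\mu).$$

We need only a crude stability bound for it, which we derive by the Ornstein–Uhlenbeck argument of [23]. See [24] for recent work on $L^1$ stability.

**Lemma B1.** *If $\mu$ is a bounded density with finite second moment, then $D(\mu)\ge0$ and $\inf_b\|\mu-\varphi(\cdot-b)\|_1\le C\,D(\mu)^{1/4}$.*

*Proof.* Let $\mu_t$ be the law of $\xi_t=e^{-t}\xi+\sqrt{1-e^{-2t}}Z$. Write $\eta_t=\eta(\mu_t)$, and let $R_t\ge0$ be the left side of (B3) for $\mu_t$. De Bruijn's identity gives $\eta_t'=\mathcal J(\mu_t)-d$, so $(e^{2t}\eta_t)'=2e^{2t}R_t$. With $e^{-2t_1}=\lambda$,

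$$D(\mu)=2\lambda\int_0^{t_1}e^{2t}R_t\,dt\ge0 .$$

We may assume $D(\mu)$ is small. Fix a small $D>D(\mu)$. There is $t\le\sqrt D$ with $R_t\le C\sqrt D$. By (B3), $\mu_t$ is within $CD^{1/4}$ of a translate of $\varphi$ in $L^1$.

Stam's inequality $\mathcal J\ge d\,e^{-2\eta/d}$ [25], together with $R_t\le1$, gives $\eta_t\ge-C$. Therefore

$$I(Z;\xi_t)=\eta_t-\eta_0+d\,t\le D/\lambda-(e^{2t}-1)\eta_t+d\,t\le C\sqrt D .$$

By Pinsker's inequality, some translate of the law of $e^{-t}\xi$ is within $CD^{1/4}$ of $\mu_t$. Undoing the dilation changes the Gaussian by $O(t)$ in $L^1$. Finally let $D\downarrow D(\mu)$. ∎

Now let $f$ be any mechanism, and define

$$E(y)=\inf_b\|p_y-\varphi(\cdot-b)\|_1+\|(1-w)p_y\|_1 .$$

**Lemma B2.** $\displaystyle\frac cV\int_{\mathcal Y}\min(1,E)^4\,dy\le EI^*-EI(f)+C\epsilon.$

*Proof.* **Reversing the input noise.** Let $\tilde X=\theta+\rho\tilde Z$, with a fresh Gaussian $\tilde Z$. Put $X'=\tilde X$ if $\tilde X\in\mathcal X$, and $X'=X$ otherwise. Given $\theta$, the variables $X'$ and $X$ have the same law. Hence

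$$EI(f)=I(X';Y)\le I(\tilde X;Y)+I(X';\theta\,|\,\tilde X).$$

The last term receives no contribution from $\tilde X\in\mathcal X$. On the complementary event, we compare the law of $X$ with $\mathcal N(\tilde X,\rho^2I)$. By (B1),

$$I(X';\theta\,|\,\tilde X)\le\frac1V\int w(1-w)\log\frac1w+\frac{\mathbb E\bigl[|X-\tilde X|^2;\ \tilde X\notin\mathcal X\bigr]}{2\rho^2}\le C\epsilon .$$

Also $h(\tilde X)\le\log V+C\epsilon$, again by (B1), and $h(\theta)\ge\log V$.

Let $D(y)$ be the deficit of the posterior $p_y/q(y)$. Since $h(\theta|Y)=h(\theta)-h(Y)+\frac d2\log(2\pi e)$, we obtain

$$\mathbb E\,D(Y)+\lambda\bigl(\log V-h(Y)\bigr)\le EI^*-EI(f)+C\epsilon.\tag{B4}$$

**The output entropy.** Put $\Gamma=q\log q-q+1\ge(\sqrt q-1)^2$. Since $\int q=|\mathcal Y|$,

$$V\bigl(\log V-h(Y)\bigr)=\int_{\mathcal Y}\Gamma+\int_{\mathcal Y^c}(q\log q-q).$$

Write $\ell(y)=\mathrm{dist}(y,\mathcal Y)$, and fix $u\in\overline{\mathcal Y}$. If $\ell(u+z)>s$, then $|z|>s$, and shortening $z$ by $s/2$ leaves $u+z$ outside $\mathcal Y$. This map is injective, has Jacobian at least $2^{1-d}$, and multiplies $\varphi$ by at least $e^{3s^2/8}$. Hence

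$$\mathbb P(\ell(Y)>s)\le2^{d-1}e^{-3s^2/8}\,\mathbb P(Y\notin\mathcal Y),$$

so $\mathbb E\,\ell(Y)\le C_0\,\mathbb P(Y\notin\mathcal Y)$. Integrate $q\log q-q\ge q(C_0-\ell)-e^{C_0-\ell}$ over $\mathcal Y^c$ and use (B1). This gives

$$\log V-h(Y)\ge\frac1V\int_{\mathcal Y}\Gamma-C\epsilon.\tag{B5}$$

**Conclusion.** Where $q\notin[\frac12,2]$ we have $\Gamma\ge c$. Elsewhere we apply Lemma B1 to the posterior. In both cases,

$$\min(1,E)^4\le C\bigl(\Gamma+qD+\|(1-w)p_y\|_1\bigr).$$

The last term integrates to $\int w(1-w)\le C\epsilon V$. Now use (B4) and (B5). ∎

In particular, $\Delta(\epsilon)\ge-C\epsilon$. From now on we assume $EI(f)\ge EI^*-\Lambda\epsilon$ with $\Lambda\ge1$. To prove the lower bound in (4), it suffices to show that $S(\epsilon^\alpha)\le C\Lambda$.

### B.3. Rigidity at the Scale of the Noise

We repeatedly use the Remez inequality [26]: a polynomial of degree at most two that is bounded by $\sigma$ on half of a ball or cube is bounded by $C\sigma$ on all of it.

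Suppose $E(y)\le\sigma^2$ with $\sigma$ small, and call a minimizing $b$ the *center* of $y$. Outside a set of volume $2\sigma$, we have $|p_y-\varphi(\cdot-b)|\le\sigma$ and $(1-w)p_y\le\sigma$. Take any fixed ball about $b$. If $\sigma$ is small enough, then on this ball and outside that set,

$$w(\theta)\ge1-C\sigma,\qquad\bigl|\,|f(\theta)-y|^2-|\theta-b|^2\bigr|\le C\sigma.\tag{B6}$$

Two such points $y,y'$ with $|y-y'|\le4\sqrt d$ have centers within a distance $R_0$ that depends only on $d$. Indeed, (B6) for $y$ shows that $p_{y'}$ has mass at least $c$ on $B(b,1)$. So $\varphi(\cdot-b')$ has mass at least $c/2$ there. Put $R=R_0+3\sqrt d$.

In each cell fix $d+1$ small balls, placed so that any choice of one point from each spans a uniformly nondegenerate simplex. For the cell centered at $z$, let

$$\sigma_z=C_1\Bigl(\int_{\text{cell}}\min(1,E)^4\Bigr)^{1/8},$$

with $C_1$ so large that each ball contains a point where $\min(1,E)\le\sigma_z^2$.

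The cell is *good* if it lies in $\mathcal Y$ and $\sigma_z\le\sigma_0$, where $\sigma_0$ is a small constant. Otherwise it is *bad*. A good cell is a *frontier* cell if its center is within $3\sqrt d$ of the center of a bad cell. Lemma B2 and Hölder's inequality give

$$\#\{\text{bad cells meeting }\mathcal Y\}+\#\{\text{frontier cells}\}\le C\Lambda\epsilon V,\qquad\sum_{z\text{ good}}\sigma_z\le CV(\Lambda\epsilon)^{1/8}.\tag{B7}$$

**Lemma B3.** *Each good cell $z$ has an isometry $g_z$, with $x_z:=g_z^{-1}z$, such that the following holds. If $z,z'$ are good and either $|z-z'|\le3\sqrt d$ or $|x_z-x_{z'}|\le2\sqrt d$, then $|g_z-g_{z'}|\le C(\sigma_z+\sigma_{z'})$ on $B(x_z,R)$.*

*Proof.* Choose $y_0,\dots,y_d$ in the small balls with $E(y_j)\le\sigma_z^2$. Their centers $b_j$ lie within $R_0$ of $b_0$. So (B6) holds for all $j$ on $B(b_0,3R)$, outside a set of volume $C\sigma_z$. Subtracting the relation for $j=0$ from the others gives, on that set,

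$$f(\theta)-y_0=A(\theta-b_0)+k+O(\sigma_z),$$

where the matrix $A$ and the vector $k$ are bounded.

The relation for $j=0$ now says that $|Au+k|^2-|u|^2=O(\sigma_z)$ on most of a fixed ball. Hence $A^{\mathsf T}A=I+O(\sigma_z)$ and $k=O(\sigma_z)$. So there is an isometry $g_z$ with $g_zb_0=y_0$ such that $|f-g_z|\le C\sigma_z$ on $B(x_z,2R)$, outside a set of volume $C\sigma_z$.

Under either hypothesis, $|x_z-x_{z'}|\le R$. Both isometries then approximate $f$ on most of $B(x_z,R)$, so they are close on all of it. ∎

Define $n(y)=g_z^{-1}y$ on each good cell $z$. If $n(y)=n(y')$, then $|y-y'|\le C\sigma_0$ by the lemma. Thus $n$ has bounded multiplicity. For small $\sigma_0$, it is injective on the union of the *cores* of good cells, by which we mean their concentric subcubes of volume $0.9$. By the first part of (B6), its values lie within distance $C$ of $\mathcal X$.

### B.4. Rigidity at Large Scales

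Put

$$\tau=\epsilon^{1/16},\qquad a=\tau^{1/(d+2)},\qquad T=a/\epsilon,$$

so that $\epsilon^\alpha=\sqrt a$. Consider pairs $y,y'\in\mathcal Y$ with $|y-y'|\le3\sqrt d\,T$. Call such a pair *distorted* if one of its points is in a bad cell, or if

$$\bigl|\,|n(y)-n(y')|-|y-y'|\,\bigr|>\tau T .$$

**Lemma B4.** *The distorted pairs have measure at most $C\Lambda aVT^d$.*

*Proof.* Let $y,y'$ lie in good cells. All sums below run over good cells.

Suppose no frontier cell has its center within $\sqrt d$ of the segment $[y,y']$. Then the segment meets only good cells. Along it, $n$ is piecewise isometric, with jumps controlled by Lemma B3. Hence

$$|n(y)-n(y')|\le|y-y'|+C\sum_{\mathrm{dist}(z,[y,y'])\le\sqrt d}\sigma_z .\tag{B8}$$

For the reverse bound, let $I=[n(y),n(y')]$. Suppose no frontier cell has $x_z$ within $\sqrt d$ of $I$. We claim that

$$|y-y'|\le|n(y)-n(y')|+C\sum_{\mathrm{dist}(x_z,I)\le\sqrt d}\sigma_z .\tag{B9}$$

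Divide $I$ into the fewest equal steps of length at most one, with endpoints $\xi_0,\dots,\xi_l$. Let $z_0$ be the cell of $y$, and let $z_{j+1}$ be the cell of $g_{z_j}\xi_{j+1}$.

We check by induction that $z_j$ is good and $|x_{z_j}-\xi_j|\le\sqrt d$. If this holds for $j$, then $z_j$ is not a frontier cell and $|z_{j+1}-z_j|\le3\sqrt d$. So $z_{j+1}$ is good, and Lemma B3 gives

$$|x_{z_{j+1}}-\xi_{j+1}|=|z_{j+1}-g_{z_{j+1}}\xi_{j+1}|\le\sqrt d/2+C\sigma_0\le\sqrt d .$$

The points $g_{z_j}\xi_j$ start at $y$, and their steps have length at most $|\xi_{j+1}-\xi_j|+C(\sigma_{z_j}+\sigma_{z_{j+1}})$. By the second case of Lemma B3, the last point is within $C(\sigma_{z_l}+\sigma_{z'})$ of $y'$, where $z'$ is the cell of $y'$. Each cell is used a bounded number of times. This proves (B9).

It remains to count. The pairs at distance $O(T)$ whose segment passes within $\sqrt d$ of a given point have measure $O(T^{d+1})$. Discard the pairs with a bad endpoint, those that fail the hypothesis of (B8), and those whose error term in (B8) exceeds $\tau T$. By (B7) and Markov's inequality, their measure is at most

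$$CT^dV\bigl(\Lambda\epsilon T+(\Lambda\epsilon)^{1/8}/\tau\bigr)\le C\Lambda aVT^d .$$

The remaining pairs have $|n(y)-n(y')|=O(T)$. Since $n$ is piecewise isometric with bounded multiplicity, the same count applies to their images and to (B9). ∎

Now tile space by *blocks* $B$ of side $T$. Call $B$ *rigid* if its triple $3B$ lies in $\mathcal Y$ and the distorted pairs in $3B\times3B$ have measure at most $\chi T^{2d}$, where $\chi$ is a small constant. By Lemma B4, at most $C\Lambda a^{1-d}$ blocks meeting $\mathcal Y$ are not rigid.

**One isometry per block.** In a rigid block, choose $d+1$ independent uniform points from balls of radius $cT$ about the vertices of a nondegenerate simplex. With positive probability, no two of them form a distorted pair, and their distorted partners in $3B$ have total volume at most $C\chi T^d$. Fix such a choice.

The edge vectors of this simplex and of its image under $n$ have Gram matrices that differ by $O(\tau T^2)$. So an isometry $G_B$ matches $n$ at the vertices to within $C\tau T$. Squared distances to the vertices determine a point by linear equations. It follows that $|n-G_B|\le C\tau T$ on $3B$, outside a set of volume $C\chi T^d$.

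**One isometry per cluster.** If two rigid blocks touch, their isometries differ by $O(\tau T)$ on either block, and hence by $O(\tau/\epsilon)$ on all of $\mathcal Y$. Group the rigid blocks into clusters $K_i$ connected by touching. A cluster has at most $a^{-d}$ blocks, and $\tau a^{-d}/\epsilon=aT$. So each cluster has one isometry $G_i$ such that

$$|n-G_i|\le CaT$$

on the triple of each of its blocks, outside a set of volume $C\chi T^d$.

**The images are disjoint.** Suppose $G_iy=G_jy'$, with $y\in K_i$, $y'\in K_j$ and $i\ne j$. The open balls of radius $T/2$ about $y$ and $y'$ are disjoint. In each, a fraction at least $0.8$ of the volume lies in cores and obeys the last estimate. On these two sets together, $n$ is injective and volume preserving. It maps them into a single ball of radius $(\frac12+Ca)T$. This gives $1.6\le(1+2Ca)^d$, which is false for small $\epsilon$.

**The dissection.** The image of every rigid block lies within $CT$ of $\mathcal X$. Remove the blocks whose images are not contained in $\mathcal X$. These images are disjoint and lie within $CT$ of $\partial\mathcal X$, so there are at most $Ca^{1-d}$ of them.

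Every exposed face of a remaining cluster borders a block that is non-rigid or removed. In the original units, the clusters and their images thus form a dissection of cost at most $C\Lambda$ and waste at most $C\Lambda a$.

If $\Lambda\le a^{-1/4}$, the waste is below $\sqrt a=\epsilon^\alpha$, so $S(\epsilon^\alpha)\le C\Lambda$. If $\Lambda>a^{-1/4}$, the same bound follows from part 1 of Theorem 2. This completes the proof of (4).

### B.5. Exact Dissections

If $S(0)<\infty$, then (4) gives $|\Delta(\epsilon)|=O(\epsilon)$. Since $S$ is monotone, it remains to show that $\sup_{t>0}S(t)<\infty$ implies $S(0)<\infty$.

Take dissections of bounded cost with waste tending to zero, and order the pieces of each by decreasing volume. The isoperimetric inequality gives

$$\sum_{i>m}|P_i|\le m^{-1/d}\sum_i|P_i|^{1-1/d}\le Cm^{-1/d}.$$

By compactness for sets of bounded perimeter [10] and a diagonal argument, along a subsequence each $P_i$ converges in $L^1$ and each $g_i$ converges. The limiting pieces are disjoint in both arrangements, up to null sets. They have total volume one by the displayed bound, and finite total perimeter by lower semicontinuity. This proves Theorem 1. ∎
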